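# Evidence without Estimation: Asymptotic Bayes Optimality in Gaussian Multi-Response Regression with More Signals than Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We test which of $n$ effects are nonzero in a regression with $k$ responses, $m\ll n$ observations and an i.i.d. Gaussian design. The effects follow a sparse two-groups model with $s$ expected signals, each normal with a variance drawn from a fixed bounded law. With $L=\log(n/s)$, we assume $s,L\to\infty$, $L=o(m)$ and $sL=O(m^2)$, and we let $k$ grow at the order at which signals become detectable.

When $m\ll s\ll m^2/L$, no estimator of the effects improves on zero to first order. We show that the relative belief rule induced by a one-group normal prior nevertheless attains the Bayes oracle risk up to $o(s)$, and that its prior variance can be learned from the data. At the two ends of this range, $s\asymp m$ and $s\asymp m^2/L$, we determine the oracle risk through an explicit one-dimensional minimization, apart from ties. There, no deterministic prior variance makes the rule optimal if the variance law is continuous with full support and extends above an explicit detection boundary. For equal signal variances we obtain sharp recovery thresholds, the one at the upper end being $sL=\frac{m^2}{4}\log(1+k/s)$.

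## 1. Introduction

### 1.1. Background

A multiple testing procedure is asymptotically Bayes optimal under sparsity (ABOS) if it makes asymptotically as few errors as the Bayes rule that knows the true two-groups model (Bogdan et al., 2011). For normal means, this holds for rules that threshold the posterior shrinkage weight of suitable heavy-tailed priors (Ghosh & Chakrabarti, 2017, building on Datta & Ghosh, 2013). Such rules discover a signal by estimating it well.

Liang et al. (2026) reached ABOS differently. They give every mean the same normal prior and reject when the data lower the density at zero, following the principle of evidence of Evans (2015). They propose carrying this approach to more complex models.

Their rule does not depend on the quality of any estimate. It is therefore natural to try it where estimation is impossible. Consider a multi-response regression in which the nonzero effects far outnumber the observations. The effects cannot be estimated even if their locations are revealed, but the covariance of the responses still carries information about the locations. The best possible testing risk in this setting appears to be unknown.

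For Gaussian designs and bounded signal variances, under the growth conditions of Assumption 2.2, we prove three results. Here $s$ is the expected number of signals, $m$ is the number of observations and $L=\log(n/s)$.

1. For $m\ll s\ll m^2/L$, the relative belief rule with a one-group normal prior and cutoff one attains the oracle risk up to $o(s)$. An empirical Bayes version does so without knowing the sparsity or the signal law (Theorems 5.1 and 5.3).

2. For $s\asymp m$ and $s\asymp m^2/L$, we find the limiting oracle risk whenever an explicit potential has a unique minimizer that is not an atom of the variance law (Theorem 6.1). With equal signal variances this gives sharp thresholds (Corollary 6.4), where earlier work gave orders of magnitude.

3. For continuous variance laws with full support that extend above the detection boundary, these two regimes are exactly those in which no deterministic prior variance gives ABOS (Corollary 6.3). As $s$ grows, the one-group rule is thus optimal, then suboptimal, then optimal again, and finally suboptimal.

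### 1.2. Problem Setting

We observe $A=(a_1,\dots,a_n)\in\mathbb R^{m\times n}$ and
$$Y=AM+W\in\mathbb R^{m\times k}.$$
The columns $a_j$ are i.i.d. $N_m(0,I/m)$. The rows of $W$ are i.i.d. $N_k(0,\Sigma)$, with $\Sigma$ known and positive definite. The rows $\mu_j$ of $M$ are generated independently by
$$\xi_j\sim(1-p)\delta_0+pG,\qquad \mu_j\mid\xi_j\sim N_k(0,\xi_j\Sigma),\tag{1}$$
and $A,M,W$ are independent. The law $G$ is fixed and concentrated on $(0,b]$. We write $G(t)$ for its distribution function, $g$ for a draw from it, and $\bar g=\mathbb Eg$. A point mass $G$ gives the two-groups prior in Section 6 of Liang et al. (2026).

We test $H_{0j}:\mu_j=0$ against $H_{1j}:\mu_j\ne0$ for $j=1,\dots,n$. After multiplying $Y$ by $\Sigma^{-1/2}$, we may take $\Sigma=I$.

## 2. Two-Groups Model and the Asymptotic Framework

Given $(A,\xi)$, the columns of $Y$ are i.i.d. $N_m(0,V)$, where
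$$V=I+\sum_j\xi_ja_ja_j^\top .$$
Put
$$s=np,\qquad L=\log(1/p),\qquad v=1+\bar gs/m,\qquad h(x)=x-\log(1+x),$$
so that $\mathbb EV=vI$. The risk $R$ of a procedure is its expected number of type I and type II errors.

**Definition 2.1.** The Bayes oracle rejects $H_{0j}$ when $\pi_j=\mathbb P(\xi_j>0\mid A,Y)$ exceeds $1/2$. Its risk, $R_{Opt}=\mathbb E\sum_j\min(\pi_j,1-\pi_j)$, is the smallest possible.

**Assumption 2.2.** As $n\to\infty$:

1. $p\to0$, $s\to\infty$ and $m/n\to0$;
2. $L=o(m)$ and $sL=O(m^2)$;
3. $k\,h(t_0/v)/(2L)\to1$ for a constant $t_0\in(0,\infty)$.

*Remark 2.3.* Condition 3 is the counterpart of the "verge of detectability" of Bogdan et al. (2011). It implies $k\asymp Lv^2$.

Every sequence satisfying Assumption 2.2 has a subsequence in one of three regimes:

- **(N) Non-critical:** $sL/m^2\to0$, and either $s/m\to0$ or $s/m\to\infty$.
- **(P) Proportional:** $s/m\to\rho\in(0,\infty)$.
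- **(Q) Quadratic:** $m^2/(4sL)\to\delta\in(0,\infty)$.

**Definition 2.4.** A procedure is ABOS if $R/R_{Opt}\to1$.

## 3. Review of Existing Results

*Normal means.* Theorem 6.11 of Liang et al. (2026) treats $A=I_n$, fixed $k$, and a common signal variance of order $L$. Neuvial & Roquain (2012) give rates of convergence to the oracle risk, and Ghosh & Chakrabarti (2026) allow one-factor dependence. In all these models each hypothesis has its own observation.

*One response.* For $k=1$ and a fixed total signal-to-noise ratio, the critical sample size is $m\asymp sL$. Scarlett & Cevher (2017) bound the limits of partial recovery, and Reeves et al. (2019) prove an all-or-nothing transition. Luneau et al. (2020) obtain a variational formula for finitely supported effects, and Takeuchi (2024) analyzes message passing. Our formula in regime (Q) has the same form as that of Luneau et al., with the entries of the sample covariance acting as observations.

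*Several responses.* Obozinski et al. (2011) and Jin & Rao (2013) work with $m>s$. Pal & Vaidyanathan (2015) showed that covariances can identify on the order of $m^2$ signals. Fengler et al. (2021) proved that covariance fitting succeeds for $s\lesssim m^2/L^2$ and $k\gg s$. Gao et al. (2023) give finite-sample bounds and scaling laws for a related communication model.

With a fresh design for each response and $m<s$, Ramesh et al. (2021) showed that exact recovery takes on the order of $(s/m)^2\log n$ responses. Their statistic is the analogue of $\|Y^\top a_j\|^2$, which is close to the one below. We know of no earlier result giving the limiting risk or the sharp threshold in (P), in (Q), or in the part of (N) with $s\gg m$.

*Techniques.* Our upper bounds on information decode the strong signals and treat the rest as noise, as is customary for multiple-access channels (see Kowshik & Polyanskiy, 2021). Comparing the truth with a posterior draw is standard for planted models (see Mossel et al., 2023). The additional difficulty here is that the effects cannot be estimated, so their uncertainty contributes at leading order.

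## 4. Preliminaries on Relative Belief Inference

The relative belief ratio $\mathrm{RB}_j$ is the posterior density of $\mu_j$ at zero divided by its prior density there. A value below one is evidence against $H_{0j}$. We use the one-group prior under which the $\mu_j$ are i.i.d. $N_k(0,\tau I)$. Define
$$D_j=\Big(I+\tau\sum_{l\ne j}a_la_l^\top\Big)^{-1},\qquad \gamma_j=\tau a_j^\top D_ja_j,\qquad Z_j=\frac{\|Y^\top D_ja_j\|^2}{a_j^\top D_ja_j}.$$

By the Savage–Dickey identity (Dickey, 1971), $\mathrm{RB}_j$ is the ratio of the Gaussian likelihoods with column covariances $D_j^{-1}$ and $D_j^{-1}+\tau a_ja_j^\top$. The rank-one update formulas give
$$\mathrm{RB}_j=(1+\gamma_j)^{k/2}\exp\Big\{-\frac{\gamma_jZ_j}{2(1+\gamma_j)}\Big\}.$$
The relative belief rule therefore rejects $H_{0j}$ when
$$Z_j>r_k(\gamma_j),\qquad r_k(\gamma)=k\,\frac{1+\gamma}{\gamma}\log(1+\gamma).\tag{2}$$
For $A=I_n$ this is the rule of Liang et al. (2026). We denote its risk by $R^{RB}(\tau)$.

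## 5. ABOS via Relative Belief in the Non-Critical Regime

Proofs for this section are in Appendix B. Let $t_n>0$ solve $k\,h(t_n/v)=2L$, and set
$$\omega_n=\frac{vm}{n}+\frac{vL}{m}+\frac1L,\qquad \tau_n=\frac{m}{n-1}\big(v-1+t_n+\omega_n^{1/4}\big).\tag{3}$$

**Theorem 5.1.** *Suppose Assumption 2.2 holds in regime (N), and $G$ has no atom at $t_0$. Then*
$$R_{Opt}/s\to G(t_0)\qquad\text{and}\qquad R^{RB}(\tau_n)/s\to G(t_0).$$
*In particular, rule (2) is ABOS if $G(t_0)>0$.*

*Remark 5.2.* When $s/m\to\infty$, this happens although the effects cannot be estimated. Even given $\xi$, the posterior mean of $\mu_j$ is $\xi_jY^\top V^{-1}a_j$. The squared norms of these means have total expectation $k\,\mathbb E\sum_j\xi_j^2a_j^\top V^{-1}a_j\le kbm$. Hence every estimator satisfies
$$\mathbb E\|\widehat M-M\|_F^2\ge k(s\bar g-bm)=(1-o(1))\,\mathbb E\|M\|_F^2 .$$

The variance (3) depends on unknown quantities, which a vanishing fraction of the responses suffices to learn. Let $Y^{(0)}$ consist of the first $k_0=\lceil k/\sqrt m\rceil$ columns of $Y$, and put
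$$\hat v=\max\Big\{1,\frac{\|Y^{(0)}\|_F^2}{mk_0}\Big\},\qquad \hat L=\max\Big\{1,\log\frac{n}{m\hat v}\Big\}.$$
Compute $\hat\tau$ as in (3), with $(\hat v,\hat L,k-k_0)$ in place of $(v,L,k)$. Then apply (2) to the remaining columns.

**Theorem 5.3.** *Under the conditions of Theorem 5.1, suppose $s/m\to\infty$. The risk of this empirical Bayes rule is $s\{G(t_0)+o(1)\}$, so it is ABOS if $G(t_0)>0$.*

## 6. The Two Critical Regimes

Proofs for this section are in Appendix C.

### 6.1. The Risk of the Bayes Oracle

In regime (P), let $v_\infty=1+\rho\bar g$ and $\kappa=\lim k/(2L)=1/h(t_0/v_\infty)$, and define
$$t_1=t_0,\qquad \alpha(t)=\frac\kappa\rho\,h\Big(\frac{t_1}{t}-1\Big),\qquad \phi(x)=\kappa\,h\Big(\frac{xt_0}{v_\infty}\Big).$$
In regime (Q), define
$$t_1=\sqrt{t_0^2+\mathbb Eg^2/\delta},\qquad \alpha(t)=\delta\,h\Big(\frac{t_1^2}{t^2}-1\Big),\qquad \phi(x)=x^2 .$$
In both cases $\phi$ is strictly increasing and $\phi(1)=1$. The potential
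$$\Psi(t)=\alpha(t)-\mathbb E\big(\phi(g/t)-1\big)_+,\qquad t>0,$$
is continuous and tends to infinity at $0$ and at $\infty$. Let $t_-$ and $t_+$ be its smallest and largest minimizers.

**Theorem 6.1.** *Suppose Assumption 2.2 holds in regime (P) or (Q). Then*
$$\mathbb P(g<t_-)\le\liminf\frac{R_{Opt}}s\le\limsup\frac{R_{Opt}}s\le \mathbb P(g\le t_+).$$
*In particular, if $\Psi$ has a unique minimizer $t_*$ and $G$ has no atom there, then $R_{Opt}/s\to G(t_*)$.*

### 6.2. When Relative Belief Is ABOS

**Theorem 6.2.** *Under the conditions of Theorem 6.1, every deterministic sequence of prior variances $\tau$ satisfies*
$$\liminf R^{RB}(\tau)/s\ge\mathbb P(g<t_1).$$
*If $G(t_1)<1$, then $t_+<t_1$.*

Set $t_1=t_0$ in regime (N). Theorems 5.1, 6.1 and 6.2 combine as follows.

**Corollary 6.3.** *Suppose Assumption 2.2 holds in one of the three regimes. Let $G$ be continuous and strictly increasing on $[0,b]$, with $t_1<b$. Then some deterministic sequence of prior variances makes rule (2) ABOS if and only if the regime is (N).*

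### 6.3. Sharp Thresholds for Equal Signal Variances

In regime (P), let
$$\mathcal V=\min_{\eta>0}\{\eta-1-\log\eta+\rho\,\mathbb E\log(1+\eta g)\},$$
which is the limit of $m^{-1}\log\det V$.

**Corollary 6.4.** *Suppose Assumption 2.2 holds in one of the three regimes, and $G$ is the point mass at $g_0$. Let*
$$K=\lim\frac1{sL}\times\begin{cases}\frac{sk}{2}\,h(g_0/v)&\text{in (N)},\\[3pt] \frac{mk}{2}\,(\log v_\infty-\mathcal V)&\text{in (P)},\\[3pt] \frac{m^2}{4}\log(1+k/s)&\text{in (Q)}.\end{cases}$$
*Then $R_{Opt}/s\to0$ if $K>1$, and $R_{Opt}/s\to1$ if $K<1$.*

For $m\ll s\ll m^2/L$, the critical number of responses is thus $4(s/m)^2\log(n/s)$, and rule (2) achieves it.

## 7. Conclusion and Discussion

Knowing the other signals can help a test in two ways. It allows one to whiten the responses, which matters only when $V$ is far from a multiple of the identity, that is, when $s\asymp m$. It also allows one to subtract those signals from the sample covariance, which starts to matter when $sL\asymp m^2$. Between these scales neither operation helps to first order. This explains why a prior that ignores sparsity is optimal there.

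Our proofs use the Gaussian design, the known $\Sigma$ and the bounded support of $G$. When the limiting risk is zero, we do not study the ratio $R/R_{Opt}$. At ties of $\Psi$ we give only bounds. We do not claim that the oracle risk in (P) or (Q) can be reached in polynomial time, and deciding when it can is a natural next problem.

## A. Notations and Standard Tools

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Constants $C$ do not depend on $n$, and "whp" means with probability tending to one. Let $S=\{j:\xi_j>0\}$ and $d=m(m+1)/2$. Densities of symmetric matrices refer to Frobenius volume.

We use Bernstein's inequality, Gaussian concentration for Lipschitz functions, and the Donsker–Varadhan inequality $\mathbb E_Pf\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ (Boucheron et al., 2013). A standard Gaussian $r\times N$ matrix has norm at most $\sqrt r+\sqrt N+x$ with probability at least $1-e^{-x^2/2}$.

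For bounded $x>0$,
$$C^{-1}e^{-kh(x+k^{-1/2})/2}\le\mathbb P\big(\chi^2_k>k(1+x)\big)\le e^{-kh(x)/2}.\tag{4}$$
The upper bound is Chernoff's. For the lower bound, Stirling's formula shows that the density of $\chi_k^2/k$ at $1+y$ is at least $C^{-1}\sqrt k(1+y)^{-1}e^{-kh(y)/2}$. Integrate this over $[x,x+k^{-1/2}]$.

Convexity gives $h(\lambda x)\ge\lambda h(x)$ for $\lambda\ge1$, so $t_n\to t_0$. Since $v/\sqrt k\to0$, we also get
$$\mathbb P\big(\chi^2_k>k(1+t/v)\big)\ge p^{\,t/t_0+o(1)}\qquad(0<t<t_0).\tag{5}$$
If $v\to\infty$, the probability in (5) equals $p^{\,t^2/t_0^2+o(1)}$.

Finally, uniformly over $c\in[1,C]$ and deterministic $x\in[0,C]^N$ with $N\le Cm$,
$$\frac1m\mathbb E\log\det\Big(cI+\sum_jx_ja_ja_j^\top\Big)=\min_{\eta>0}\Big\{c\eta-1-\log\eta+\frac1m\sum_j\log(1+\eta x_j)\Big\}+o(1).\tag{6}$$
This is the Shannon transform of the generalized Marchenko–Pastur law (Tulino & Verdú, 2004, Theorem 2.39). The stationary point in that formula is the minimum because the bracket is convex in $\log\eta$. Uniformity follows by padding $x$ with zeros and passing to subsequences along which $c$ and the empirical law of $x$ converge.

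The map $X\mapsto\log\det(cI+XX^\top)$ is $\sqrt m$-Lipschitz. Hence the log-determinant in (6) differs from its mean by more than $\epsilon m$ with probability at most $2e^{-\epsilon^2m^2/C}$.

## B. Proofs for the Non-Critical Regime

### B.1. The Relative Belief Statistic

Fix $j$ and write
$$a=a_j,\quad e=\frac a{\|a\|},\quad V_j=V-\xi_jaa^\top,\quad \zeta=e^\top V_je-v,\quad c=1+\frac{\tau(n-1)}m .$$

**Lemma B.1.** *Under Assumption 2.2 the following hold.*

*(i) Given $(A,\xi)$, rule (2) rejects exactly when $u(\tau)\chi^2_k/k>c$. Here $u(\tau)$ is a function of $(A,\xi)$, and the variable $\chi_k^2$ is conditionally chi-squared.*

*(ii) The variable $\zeta$ is independent of $\xi_j$. It has the law of $m^{-1}(\sum_{l\ne j}\xi_lz_l^2-s\bar g)$, with independent standard normal $z_l$.*

*(iii) Outside an event of probability $O(p^2)$ that does not involve $\xi_j$,*
$$\|V_j-vI\|\le C\sqrt v,\qquad \big|\|a\|^2-1\big|\le C\sqrt{L/m},\qquad|\zeta|\le C\sqrt{vL/m},$$
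$$\sup_{\tau>0}|u(\tau)-v-\xi_j-\zeta|\le C\big(\sqrt{vm/n}+\sqrt{L/m}\big).$$

*Proof.* Put $U=\frac m{n-1}\sum_{l\ne j}a_la_l^\top-I$ and $B=cD_j=(I+(1-1/c)U)^{-1}$. Given $(A,\xi)$, the entries of $Y^\top D_ja$ are i.i.d. $N(0,a^\top D_jVD_ja)$. This proves (i) with
$$u(\tau)=\frac{a^\top BVBa}{a^\top Ba}\cdot\frac k{r_k(\gamma_j)}.$$

For a fixed unit vector $x$, the variable $x^\top V_jx-v$ has the law in (ii), and $x^\top Ux\sim\chi^2_{n-1}/(n-1)-1$. Since $e$ is independent of $(V_j,U)$, (ii) follows.

We have $\mathbb E(\xi_lz_l^2)^r\le p\,r!\,(2b)^r$. So for $y\ge1$, Bernstein's inequality gives, with probability at least $1-4e^{-y}$,
$$|x^\top V_jx-v|\le C\frac{\sqrt{sy}+y}{m},\qquad|x^\top Ux|\le C\Big(\sqrt{\frac yn}+\frac yn\Big).$$
Take $y=4m$ on a $1/4$-net of the sphere with at most $9^m$ points. This gives $\|V_j-vI\|\le C\sqrt v$ and $\|U\|\le C\sqrt{m/n}$, with failure probability at most $4e^{-m}=O(p^2)$. Taking $x=e$ and $y=2L$ gives the bound on $\zeta$ and $|e^\top Ue|\le C\sqrt{L/n}$. The bound on $\|a\|^2$ is a chi-squared tail bound.

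Write $\Delta=V_j-vI$. Then
$$\frac{a^\top BVBa}{a^\top Ba}=v+v\,\frac{e^\top(B^2-B)e}{e^\top Be}+\frac{e^\top B\Delta Be}{e^\top Be}+\xi_j\,a^\top Ba.$$
Uniformly in $\tau$, we have $B=I+O(\|U\|)$ and $B^2-B=-(1-1/c)U+O(\|U\|^2)$. Assumption 2.2 gives $vm/n\to0$ and $vL/m=O(1)$. Therefore:

- the second term is $O(v\sqrt{L/n}+vm/n)=O(\sqrt{vm/n})$;
- the third term is $\zeta+O(\sqrt{vm/n})$;
- the fourth term is $\xi_j+O(\sqrt{L/m}+\sqrt{m/n})$.

Finally, $1\le r_k(\gamma_j)/k\le1+\gamma_j$ and $\gamma_j=\tau a^\top Ba/c=O(m/n)$. So the last factor of $u(\tau)$ changes it by $O(vm/n)$. ∎

In every regime, $\mathbb E\zeta^2=O(s/m^2)\to0$ and $v/\sqrt k\to0$. Hence, given $\xi_j$,
$$u(\tau)\chi^2_k/k-v\to\xi_j\quad\text{in probability.}\tag{7}$$

### B.2. Proof of Theorem 5.1

*Upper bound.* With (3) we have $c=v+t_n+\omega_n^{1/4}$, and $\omega_n\to0$ in regime (N). Suppose $\xi_j=0$. Outside the event in Lemma B.1(iii), $u(\tau_n)\le v+C\sqrt{\omega_n}$. For large $n$, rejection then requires
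$$\chi_k^2/k>1+(t_n+\omega_n^{1/4}/2)/v.$$
By (4) and convexity, the type I error probability is at most
$$O(p^2)+\exp\big\{-L-L\omega_n^{1/4}/(2t_n)\big\}=o(p),$$
because $L\omega_n^{1/4}\ge L^{3/4}$. By (7) and dominated convergence, the type II error probability tends to $G(t_0)$. Thus $R^{RB}(\tau_n)/s\to G(t_0)$.

*Lower bound.* Reveal $(\xi_l)_{l\ne j}$ to the test of $H_{0j}$, which can only lower its Bayes risk. Put $\eta=a^\top V_j^{-1}a$ and $X=\|Y^\top V_j^{-1}a\|^2/\eta$. Conditionally, $X\sim(1+\xi_j\eta)\chi_k^2$. The likelihood ratio of $\xi_j=g$ against $\xi_j=0$ is
$$(1+g\eta)^{-k/2}\exp\Big\{\frac{g\eta X}{2(1+g\eta)}\Big\},$$
which increases in $X$. So the Bayes test rejects when $X>k(1+x/v)$, for some $x$ depending on $A$ and the revealed variables.

Outside the event in Lemma B.1(iii), we have $v\eta\le1+o(1)$. If $s/m\to0$, this follows from $V_j\succeq I$ and $v\to1$. If $s/m\to\infty$, it follows from $\|V_j/v-I\|\to0$.

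Fix $0<t<t_0$. If $x\le t$, then (5) shows that the conditional risk exceeds $p$ for large $n$. If $x>t$, each signal with variance $g<t$ is missed with probability tending to one, so the conditional risk is at least $p\{\mathbb P(g<t)-o(1)\}$. Sum over $j$ and let $t\uparrow t_0$. ∎

### B.3. Proof of Theorem 5.3

Since $k_0=o(k)$, Assumption 2.2 holds with $k-k_0$ in place of $k$. Define $t_n$ accordingly. The following bounds hold outside an event of probability $O(p^2)$, which contributes $O(np^2)=o(s)$ to the risk.

Lemma B.1 gives $\|V\|\le Cv$. The moments of $\|a_l\|^2$ are bounded by those of $z_l^2$, so Bernstein's inequality gives $|\operatorname{tr}V/m-v|\le C\sqrt{vL/m}$. Applying it again given $V$,
$$|\hat v-\operatorname{tr}V/m|\le Cv\sqrt{L/(mk_0)}\le Cm^{-1/4}.$$
As $\omega_n\ge L/m+1/L\ge m^{-1/2}$, we obtain $|\hat v-v|\le C\sqrt{\omega_n}$.

Because $mv\asymp s$, we also have $\hat L=L+O(1)$. By convexity of $h$, the estimated $t_n$ equals $t_n+O(\sqrt{\omega_n})$. The estimated $\omega_n$ equals $(1+o(1))\omega_n$. Hence
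$$1+\hat\tau(n-1)/m=v+t_n+(1+o(1))\,\omega_n^{1/4}.$$
Given $(A,\xi)$, the remaining columns are independent of $\hat\tau$, and Lemma B.1(iii) is uniform in $\tau$. The upper bound argument of Section B.2 therefore applies. ∎

## C. Proofs for the Critical Regimes

### C.1. An Overlap Inequality and the Proof of Theorem 6.1

Consider a nonnegative function $\mathcal E(\xi,T;A,Y)$, defined for $T\subseteq S$. Call it *valid* if its average over independent $N_m(0,I/m)$ columns $(a_j)_{j\in S\setminus T}$ is at most one whenever all other arguments, including $Y$, are held fixed.

Let $\mathcal I=I(\xi;Y\mid A)$ be the mutual information. Draw $\xi'$ from the true posterior given $(A,Y)$, conditionally independently of $\xi$, and let $S'$ be its support. Then $(\xi',A,Y)$ has the law of $(\xi,A,Y)$.

**Lemma C.1.** *For valid $\mathcal E$ and $T=S\cap S'$,*
$$\mathbb E\big[L|T|+\log_+\mathcal E(\xi',T;A,Y)\big]\le\mathcal I+s+\log2.$$

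*Proof.* Let $P$ be the law of $(\xi',\xi,A,Y)$. Let $Q$ be the law under which $\xi'$ is instead an independent draw from (1). Then
$$\mathrm{KL}(P\|Q)=I(\xi';\xi,A,Y)=I(\xi';A,Y)=\mathcal I.$$
Under $Q$, given $(\xi,\xi')$, the columns indexed by $S'\setminus S$ are independent of $Y$ and of the other columns. Hence
$$\mathbb E_Q\big[e^{L|T|}\max(1,\mathcal E)\big]\le2\,\mathbb E_Qe^{L|T|}=2(1-p^2+p)^n\le2e^s.$$
Apply the Donsker–Varadhan inequality. ∎

Put $J=\frac\kappa\rho(\log v_\infty-\mathcal V)$ in (P), and $J=\delta\log(t_1^2/t_0^2)$ in (Q). The next proposition is proved in Sections C.3 and C.4.

**Proposition C.2.** *Suppose Assumption 2.2 holds in regime (P) or (Q).*

*(a) We have $\limsup\mathcal I/(sL)\le J+\min\Psi$.*

*(b) There is a compact interval $\mathcal T\subset(0,\infty)$ with the following property. For every $\epsilon>0$ there is a valid $\mathcal E$ such that whp, for all $T\subseteq S$,*
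$$\frac{\log\mathcal E(\xi,T;A,Y)}{sL}\ge J+\min_{t\in\mathcal T}\Big\{\alpha(t)-\frac1s\sum_{j\in T}\phi(\xi_j/t)\Big\}-\epsilon.$$

*Proof of Theorem 6.1.* Take $T=S\cap S'$, write $\phi_j=\phi(\xi_j'/t)$, and define
$$\Gamma=\min_{t\in\mathcal T}\Big\{\Psi(t)-\min\Psi+\frac1s\sum_{j\in T}(1-\phi_j)_++\frac1s\sum_{j\in S'\setminus T}(\phi_j-1)_+\Big\}\ge0.$$
We have the identity
$$\sum_{T}(1-\phi_j)=-\sum_{S'}(\phi_j-1)_++\sum_T(1-\phi_j)_++\sum_{S'\setminus T}(\phi_j-1)_+ .$$
Also, $s^{-1}\sum_{S'}(\phi_j-1)_+\to\mathbb E(\phi(g/t)-1)_+$ in probability, uniformly on $\mathcal T$. So part (b), applied to $(\xi',A,Y)$, gives whp
$$\frac{L|T|+\log_+\mathcal E}{sL}\ge J+\min\Psi+\Gamma-2\epsilon.$$
The left side is nonnegative. By Lemma C.1 and part (a), its mean is at most $J+\min\Psi+o(1)$. Since $\epsilon$ is arbitrary, $\Gamma\to0$ in probability.

The value of $t$ attaining $\Gamma$ therefore lies within $o_P(1)$ of $[t_-,t_+]$. Fix $t'<t_-$ and $t''>t_+$, and let
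$$N_1=\#\{j\in T:\xi_j'\le t'\},\qquad N_2=\#\{j\in S'\setminus T:\xi'_j>t''\}.$$
Whp, each counted index contributes at least $1/(Cs)$ to $\Gamma$. Thus $N_1+N_2=o_P(s)$. Since $|S'|/s$ is uniformly integrable, $\mathbb E(N_1+N_2)=o(s)$.

For the lower bound,
$$R_{Opt}\ge\mathbb E\sum_j\pi_j(1-\pi_j)=\mathbb E|S'\setminus S|\ge sG(t')-\mathbb EN_1.$$
For the upper bound, let $\pi_j^+=\mathbb P(\xi_j>t''\mid A,Y)$. Checking $\pi_j\le\frac12$ and $\pi_j>\frac12$ separately gives
$$\min(\pi_j,1-\pi_j)\le(\pi_j-\pi_j^+)+2\pi_j^+(1-\pi_j).$$
Hence $R_{Opt}\le sG(t'')+2\,\mathbb EN_2$. Let $t'\uparrow t_-$ and $t''\downarrow t_+$. ∎

### C.2. Preparations for Proposition C.2

**Lemma C.3.** *Let $z_1,\dots,z_N$ be i.i.d. $N_r(0,I)$, with $r\to\infty$ and $r\le N$. Let $\mathcal X\subset[-C,C]^N$ be deterministic, with $\log|\mathcal X|=O(N)$. Then*
$$\max_{x\in\mathcal X}\Big|\,\Big\|\sum_jx_j(z_jz_j^\top-I)\Big\|_F-r\|x\|\,\Big|=O_P(N)+o(r\sqrt N).$$

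*Proof.* Call the Frobenius norm $F_x$ and expand its square. For the diagonal terms, $\mathbb E\big|\|z_jz_j^\top-I\|_F^2-r^2\big|=o(r^2)$. The inner products $\langle z_iz_i^\top-I,z_jz_j^\top-I\rangle$, $i<j$, are centered and uncorrelated, with variance $2r(r+1)$. Hence $\mathbb E|F_x^2-r^2\|x\|^2|=o(r^2N)$, and so $\mathbb E|F_x-r\|x\||=o(r\sqrt N)$, uniformly in $x$.

Whp the matrix $(z_1,\dots,z_N)$ has norm at most $3\sqrt N$. On that set, every $F_x$ is $O(\sqrt N)$-Lipschitz. Extend each $F_x$ to the whole space with the same Lipschitz constant. The extension has median $r\|x\|+o(r\sqrt N)$. It deviates from the median by more than $yN$ with probability at most $2e^{-y^2N/C}$. A union bound finishes the proof. ∎

**Lemma C.4.** *Let $\mathcal W_f$ be an $m\times m$ Wishart matrix with $f$ degrees of freedom, identity scale and density $w_f$. Suppose $m\to\infty$ and $f/m\to\infty$. For each $\epsilon>0$ and large $m$, the inequality*
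$$-\log w_f(\mathcal W_f)\ge\tfrac d2\log(4\pi ef)-\epsilon m^2$$
*holds in expectation, and also with probability at least $1-e^{-c_\epsilon m^2}$, where $c_\epsilon>0$.*

*Proof.* By Bartlett's decomposition, $\mathcal W_f=BB^\top$ with $B$ lower triangular. Its entries are independent, with $B_{ii}^2\sim\chi^2_{f-i+1}$ and $B_{ji}\sim N(0,1)$ for $j>i$. The map from $(B_{ii}^2,B_{ji})$ to Frobenius coordinates has Jacobian $\prod_i(\sqrt2B_{ii})^{m-i}$. For $\nu\ge2$, the $\chi_\nu^2$ density is at most $\nu^{-1/2}$. Hence
$$-\log w_f(\mathcal W_f)\ge\frac12\sum_{j>i}B_{ji}^2+\sum_i\frac{m-i}2\log(4\pi B_{ii}^2)+\frac m2\log(f-m).$$
The sum of squares is $\chi^2_{d-m}$. The formula for negative chi-squared moments gives
$$\mathbb E\prod_i\Big(\frac{f-2m}{B_{ii}^{2}}\Big)^{m-i}\le1.$$
Jensen's inequality now gives the bound in expectation. Markov's inequality and the chi-squared lower tail give the bound in probability. The remaining deterministic error is $O(m+m^3/f)=o(m^2)$. ∎

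Both proofs of part (a) start in the same way. Fix $t,\epsilon>0$. Let $\tilde\xi_j$ be $\xi_j$ rounded up to a multiple of $\epsilon$ if $\xi_j>t$, and zero otherwise. The entropy of $\tilde\xi$ is $sL\,\mathbb P(g>t)+O(s)$, so
$$\mathcal I\le sL\,\mathbb P(g>t)+O(s)+I(\xi;Y\mid A,\tilde\xi).\tag{8}$$

In both proofs of part (b), we condition on $\xi$, assume $s/2\le|S|\le2s$, and write $F=S\setminus T$. For other $\xi$ we set $\mathcal E=1$. An error $O(\epsilon)$ in place of $\epsilon$ suffices.

### C.3. Proof of Proposition C.2 in Regime (P)

Here $k\to\infty$, $k=o(m)$ and $mk/(2sL)\to\kappa/\rho$. The substitution $\eta=t_0/(v_\infty t)$ gives
$$\frac\kappa\rho\,(v_\infty\eta-1-\log\eta-\mathcal V)=J+\alpha(t),\qquad\kappa\,h(\eta x)=\phi(x/t).\tag{9}$$

*Part (a).* Let $\tilde V=cI+\sum_j\tilde\xi_ja_ja_j^\top$, where
$$c=1+\frac nm\,\mathbb E[\xi_1\mid\tilde\xi_1=0]\to1+\rho\,\mathbb E[g1_{g\le t}].$$
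Given $\tilde\xi$ and the columns with $\tilde\xi_j>0$, the conditional mean of $V$ is at most $\tilde V$ in the semidefinite order. So $\mathbb E\operatorname{tr}(\tilde V^{-1}V)\le m$. Bounding the information by the divergence from $N_m(0,\tilde V)^{\otimes k}$ yields
$$I(\xi;Y\mid A,\tilde\xi)\le\tfrac k2\,\mathbb E(\log\det\tilde V-\log\det V).$$

Each normalized log-determinant lies between zero and the normalized trace, so both are uniformly integrable. By (6), $m^{-1}\mathbb E\log\det V\to\mathcal V$, and for any fixed $\eta$,
$$\limsup\frac1m\mathbb E\log\det\tilde V\le v_\infty\eta-1-\log\eta-\rho\,\mathbb E[h(\eta g)1_{g>t}]+O(\epsilon).$$
With (8) and (9), this gives $\limsup\mathcal I/(sL)\le J+\Psi(t)+O(\epsilon)$. Let $\epsilon\downarrow0$ and minimize over $t$.

*Part (b): construction.* Let $M_F$ contain the rows of $M$ indexed by $F$. Put
$$c_F=\frac1m\sum_{j\in F}\xi_j,\qquad \bar V_T=(1+c_F)I+\sum_{j\in T}\xi_ja_ja_j^\top,\qquad \Delta_F=\frac{M_F^\top M_F}m-c_FI_k.$$
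Call $M_F$ typical if $\|\Delta_F\|_F\le\epsilon\sqrt k$. Let $\ell$ and $\ell_T$ be the densities of $N_m(0,V)^{\otimes k}$ and $N_m(0,\bar V_T)^{\otimes k}$. Define
$$\mathcal E=\frac{\ell(Y)}{\ell_T(Y)}\;\mathbb P(M_F\text{ typical}\mid A,Y,\xi)\;\exp\Big\{-\frac\epsilon2\big(mk+\sqrt k\,\|Y\|\,\|Y\|_F\big)\Big\}.$$

*Validity.* Given $\xi$, $M_F$ and $(a_j)_{j\in T}$, the matrix $Y$ is centered Gaussian. Its covariance operator is $\mathcal C_1:X\mapsto\bar V_TX+X\Delta_F$. Let $\mathcal C_0:X\mapsto\bar V_TX$. Both operators dominate the identity. For typical $M_F$, concavity of the log-determinant and the resolvent identity give
$$\log\det\mathcal C_0-\log\det\mathcal C_1\le m\sqrt k\,\|\Delta_F\|_F\le\epsilon mk,$$
$$|\langle Y,(\mathcal C_0^{-1}-\mathcal C_1^{-1})Y\rangle|=|\langle\mathcal C_1^{-1}Y,\bar V_T^{-1}Y\Delta_F\rangle|\le\epsilon\sqrt k\,\|Y\|\,\|Y\|_F.\tag{10}$$

Now average $\ell(Y)\,\mathbb P(M_F\text{ typical}\mid A,Y,\xi)$ over $(a_j)_{j\in F}$. By Bayes' formula and Fubini's theorem, the result is the integral of the $N(0,\mathcal C_1)$ density at $Y$ against the law of $M_F$, restricted to typical values. By the two bounds above, this integral is at most $\ell_T(Y)$ divided by the exponential factor in $\mathcal E$. So $\mathcal E$ is valid.

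*Size.* Lemma C.3 with $r=k$ gives
$$\max_{F\subseteq S}\|\Delta_F\|_F=O_P(1+k/\sqrt m)=o_P(\sqrt k).$$
So whp all the $M_F$ are typical. By Markov's inequality, whp all the conditional probabilities in $\mathcal E$ exceed $1/2$. Also, whp $\|Y\|\le C\sqrt m$ and $\|Y\|_F\le C\sqrt{mk}$.

For each $T$, the variable $\langle Y,\mathcal C_1^{-1}Y\rangle$ is $\chi^2_{mk}$, and so is $\langle Y,V^{-1}Y\rangle$. Since $mk/s\to\infty$, a union bound shows that all of them equal $mk(1+o_P(1))$. By (10), whp and for all $T$,
$$\log\mathcal E\ge\tfrac k2(\log\det\bar V_T-\log\det V)-C\epsilon mk.$$

Let $v_S=1+m^{-1}\sum_{j\in S}\xi_j$, which tends to $v_\infty$ in probability. By (6), the concentration bound after it, and a union bound over $T$,
$$\frac1m\log\det\bar V_T=\min_{\eta>0}\Big\{v_S\eta-1-\log\eta-\frac1m\sum_{j\in T}h(\eta\xi_j)\Big\}+o_P(1)$$
uniformly in $T$. The first-order condition places the minimizer in $[1/v_S,1]$. Moreover, $m^{-1}\log\det V\to\mathcal V$ in probability. Now (9) gives (b), with $\mathcal T=[t_0/v_\infty,2t_0]$. ∎

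### C.4. Proof of Proposition C.2 in Regime (Q)

Here $s/m\to\infty$, $k\asymp s=o(m^2)$ and $d/2\sim\delta sL$. Set $\sigma^2=\delta t_0^2s$ and $\widehat V=YY^\top/k$. Condition 3 of Assumption 2.2 gives $m^2v^2/k\sim\sigma^2$. Direct minimization shows that, for $q\ge0$,
$$\delta\log\Big(1+\frac q{\delta t_0^2}\Big)=J+\min_{t>0}\Big\{\alpha(t)-\frac{\mathbb Eg^2-q}{t^2}\Big\},\tag{11}$$
with the minimum at $t^2=t_0^2+q/\delta$.

*Part (a).* The statistic $\widehat V$ is sufficient. Writing $\operatorname{Ent}$ for differential entropy,
$$I(\xi;Y\mid A,\tilde\xi)=\operatorname{Ent}(\widehat V\mid A,\tilde\xi)-\operatorname{Ent}(\widehat V\mid A,\xi).$$

Let $q=\mathbb E[g^21_{g\le t}]$ and
$$\tilde V=\Big(1+\frac nm\mathbb E(\xi_1-\tilde\xi_1)\Big)I+\sum_j\tilde\xi_ja_ja_j^\top.$$
The difference $V-\tilde V$ is a sum of $n$ independent centered matrices. Hence $\mathbb E\|V-\tilde V\|_F^2\le s(q+\epsilon^2)(1+2/m)$. Similarly, $\mathbb E\|V-vI\|_F^2=O(s)$ and $\operatorname{Var}(\operatorname{tr}V)=O(s)$. It follows that
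$$\mathbb E\|\widehat V-V\|_F^2=\mathbb E\big[(\operatorname{tr}V)^2+\operatorname{tr}V^2\big]/k\sim\sigma^2.$$
The two differences are orthogonal in mean. The Gaussian maximum entropy bound then gives
$$\operatorname{Ent}(\widehat V\mid A,\tilde\xi)\le\frac d2\log\frac{2\pi e\{\sigma^2+s(q+\epsilon^2)\}}d+o(m^2).$$

Given $(A,\xi)$, we can write $\widehat V=V^{1/2}\mathcal W_kV^{1/2}/k$. By Lemma C.4,
$$\operatorname{Ent}(\widehat V\mid A,\xi)\ge\frac d2\log\frac{4\pi ev^2}k+\frac{m+1}2\,\mathbb E\log\det(V/v)-o(m^2).$$
For $x\ge1/v$ and large $v$, we have $\log x\ge x-1-4(\log v)(x-1)^2$. Since $V\succeq I$ and $\mathbb EV=vI$, this gives
$$\mathbb E\log\det(V/v)\ge-Cs(\log v)/v^2=-o(m).$$
Subtracting the two entropy bounds,
$$\limsup\frac{I(\xi;Y\mid A,\tilde\xi)}{sL}\le\delta\log\Big(1+\frac{q+\epsilon^2}{\delta t_0^2}\Big).$$
Use (8), let $\epsilon\downarrow0$, and bound the minimum in (11) by its value at our $t$. This gives $\limsup\mathcal I/(sL)\le J+\Psi(t)$.

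*Part (b): construction.* Split $F$ according to the value of $\lceil\xi_j/\epsilon\rceil$. Keep the classes with at least $\epsilon^2s$ elements, and call them $F_1,\dots,F_{l_0}$. This discards $O(\epsilon s)$ indices. Let $F_{\ge l}=F_l\cup\dots\cup F_{l_0}$ and $K_j=a_ja_j^\top-I/m$. Define
$$X_l=\sum_{j\in F_l}K_j,\qquad\Delta_l=\widehat V-V+\sum_{j\in F_{\ge l}}\xi_jK_j,$$
$$f_l=|F_l|,\qquad\beta_l=\sum_{j\in F_l}\xi_j,\qquad\sigma_l^2=\sigma^2+\sum_{j\in F_{\ge l}}\xi_j^2,\qquad\lambda_l=\frac{\beta_l}{\sigma_l^2},\qquad\nu_l=f_l-\frac{\beta_l^2}{\sigma_l^2},$$
with $\sigma_{l_0+1}^2=\sigma^2$. The $\lambda_l$ are bounded. The values $\xi_j$ within a class differ by at most $\epsilon$, so
$$\frac{\sigma_{l+1}^2}{\sigma_l^2}\le\frac{\nu_l}{f_l}\le\frac{\sigma_{l+1}^2+\epsilon^2f_l}{\sigma_l^2}.\tag{12}$$
In particular, $\nu_l\asymp s$ for fixed $\epsilon$.

Let $\psi_l$ be the density of $X_l$, which has the law of $(\mathcal W_{f_l}-f_lI)/m$. Let $\varphi_l$ be the $N_d(0,(\nu_l/d)I)$ density. Define
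$$\mathcal E=\prod_{l=1}^{l_0}\frac{\varphi_l(X_l-\lambda_l\Delta_l)}{\psi_l(X_l)}.$$

*Validity.* With $Y$ held fixed, $\Delta_l$ does not depend on the columns in $F_{\ge l}$, since their contributions cancel. So the $l$-th factor has average at most one over the columns in $F_l$, and it does not involve later classes. Integrating in the order $l_0,\dots,1$ shows that $\mathcal E$ is valid.

*Size.* We have
$$X_l-\lambda_l\Delta_l=\sum_{j\in S}x_jK_j-\lambda_l(\widehat V-V),\qquad x_j=1_{j\in F_l}-\lambda_l\xi_j1_{j\in F_{\ge l}}.$$
As $(T,l)$ varies, there are $e^{O(s)}$ such vectors $x$, and they are uniformly bounded. Three estimates hold uniformly over them.

1. Lemma C.3 with $r=m$, together with $s=o(m^2)$, gives $\|\sum_j x_jK_j\|_F^2=\|x\|^2+o_P(s)$.

2. Lemma B.1 gives $\|V/v-I\|=o_P(1)$. Lemma C.3 with $N=k$ and the all-ones vector then gives $\|\widehat V-V\|_F^2=\sigma^2+o_P(s)$.

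3. Given $(A,\xi)$, the variable $\langle K_j,\widehat V-V\rangle$ is centered, with variance at most $2\|V\|^2\|K_j\|_F^2/k$. Since $v^2/k\asymp1/L$, we get $\sum_{j\in S}|\langle K_j,\widehat V-V\rangle|=O_P(s/\sqrt L)$.

Together these give
$$\|X_l-\lambda_l\Delta_l\|_F^2=\|x\|^2+\lambda_l^2\sigma^2+o_P(s)=\nu_l+o_P(s).$$
Hence $\log\varphi_l(X_l-\lambda_l\Delta_l)=-\frac d2\log(2\pi e\nu_l/d)+o_P(m^2)$.

Next apply Lemma C.4 with a union bound over the subsets of $S$ of size at least $\epsilon^2s$. This is allowed because $s=o(m^2)$. It gives, uniformly,
$$-\log\psi_l(X_l)\ge\tfrac d2\log(2\pi ef_l/d)-o_P(m^2).$$
By (12), the resulting sum telescopes:
$$\frac2d\log\mathcal E\ge\sum_l\log\frac{f_l}{\nu_l}-o_P(1)\ge\log\Big(1+\frac{\sum_{j\in F}\xi_j^2}{\sigma^2}\Big)-O(\epsilon)-o_P(1).$$
Finally, use (11) with
$$q=\frac1s\sum_{j\in F}\xi_j^2=\mathbb Eg^2-\frac1s\sum_{j\in T}\xi_j^2+o_P(1).$$
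This gives (b), with $\mathcal T=[t_0,2t_1]$. ∎

### C.5. Proof of Theorem 6.2

Use the notation of Lemma B.1. Pass to a subsequence that realizes the lower limit and along which $c-v\to t_\infty\in[-\infty,\infty]$.

If $t_\infty\ge t_1$, then (7) shows that each signal with variance below $t_1$ is missed whp. This gives the bound.

Otherwise, choose $t$ with $\max(t_\infty,0)<t<t_1$. We show that the type I error probability is much larger than $p$, so that $R^{RB}/s\to\infty$.

In (P), under the null, $u(\tau)=v+o(1)$ whp. By (5), the type I error probability is at least $p^{\,t/t_0+o(1)}\gg p$.

In (Q), Lemma B.1(ii) and $L/m\to0$ give, for each real $\theta$,
$$\log\mathbb Ee^{\theta L\zeta}=(n-1)\log\Big\{1-p+p\,\mathbb E\Big(1-\frac{2\theta Lg}{m}\Big)^{-1/2}\Big\}-\frac{\theta Ls\bar g}{m}=L\Big\{\frac{3\theta^2\,\mathbb Eg^2}{8\delta}+o(1)\Big\}.$$
By the Gärtner–Ellis theorem, for $x>0$ and large $n$,
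$$\mathbb P(\zeta>x)=p^{\,2\delta x^2/(3\mathbb Eg^2)+o(1)}\ge p^{\,\delta x^2/\mathbb Eg^2}.$$
Take $y=t\,t_0^2/t_1^2$ and $x=t-y$. Outside the exceptional event of Lemma B.1, a null is rejected for large $n$ whenever $\zeta>x$ and $\chi_k^2>k(1+y/v)$. By (4), the type I error probability is at least
$$\big\{p^{\,\delta x^2/\mathbb Eg^2}-O(p^2)\big\}\,p^{\,y^2/t_0^2+o(1)}=p^{\,t^2/t_1^2+o(1)}\gg p.$$

For the last claim, note that $\Psi$ is strictly increasing on $[t_1,\infty)$. At $t_1$, the function $\alpha$ has derivative zero. If $G(t_1)<1$, the term $-\mathbb E(\phi(g/t)-1)_+$ has a strictly positive left derivative there. So $t_1$ is not a minimizer, and $t_+<t_1$. ∎

### C.6. Proof of Corollary 6.4

In (N), $K=\lim h(g_0/v)/h(t_0/v)$. Thus $K>1$ means $g_0>t_0$ and $K<1$ means $g_0<t_0$, and Theorem 5.1 applies.

In (P), $K=J$ by definition. In (Q), $K=J$ because $\delta t_0^2=g_0^2\lim s/k$. By (9) and the definition of $\mathcal V$ in (P), and by (11) with $q=0$ in (Q),
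$$\min_{t>0}\{\alpha(t)-\phi(g_0/t)\}=-J.$$
Now $\Psi(t)=\min\{\alpha(t),\ \alpha(t)+1-\phi(g_0/t)\}$. The first branch has minimum $0$, attained only at $t_1$. The second has minimum $1-J$.

If $J>1$, every minimizer has $\phi(g_0/t)>1$, so $t_+<g_0$. If $J<1$, the only minimizer is $t_1$, and $\phi(g_0/t_1)<1$, so $t_->g_0$. Theorem 6.1 completes the proof. ∎
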